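\documentclass[preprint,11pt]{elsarticle}

\biboptions{numbers,sort&compress}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Res}{\mathcal{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{Lower and Upper A Posteriori Bounds for PINNs: A Proof by Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The error $e$ of a physics-informed neural network (PINN) for an ordinary differential equation can be enclosed from both sides in terms of its initial value and the residual. Huseynov, Ahmadova and Bashirov proved such an enclosure under one-sided Lipschitz conditions. The usual derivation divides an energy inequality by $\|e\|$, and so it needs a second argument for the times at which the error vanishes. We remove this second argument by dividing by the lower certificate $E$ instead. For the quotient $q=\|e\|^2/E-E$, one differentiation shows that $\dot q$ is at least a multiple of $q$ plus a square, and the lower bound follows. The proof uses no generalized derivative, regularization, stopping time or comparison lemma. Reversing time gives the upper bound. Both estimates are obtained with their original constants and without additional hypotheses.
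\end{abstract}

\end{frontmatter}

\section{Introduction}

A physics-informed neural network (PINN) \cite{raissi} is trained to make the residual of a differential equation small, and an \emph{a posteriori} certificate converts this residual into a statement about the error. For ordinary differential equations (ODEs), Hillebrecht and Unger \cite{hillebrecht} gave upper certificates. The main theorem of Huseynov, Ahmadova and Bashirov \cite[Theorem~1]{hab} is a lower certificate, which they pair with an upper one \cite[Theorem~3]{hab}. This note gives a simpler proof of both.

\textbf{Literature review.}
Residual bounds with one-sided constants go back to Dahlquist \cite{dahlquist} and Lozinskii \cite{lozinskii}; see \cite[Section~I.10]{hnw} and \cite{soderlind} for the theory, and \cite[Proposition~1]{billaud} for its use in model reduction. In the Euclidean norm, the hypotheses control the derivative of the squared error $\|e\|^2$, whereas the conclusion concerns $\|e\|$. Passing from one to the other is the only delicate point, because the norm need not be differentiable where $e=0$.

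The proofs known to us deal with this point in one of four ways. The first, followed in \cite{hab}, differentiates $\|e\|$ almost everywhere and integrates by absolute continuity. The second uses Dini derivatives and a comparison lemma \cite{hnw,davydov}. The third inserts a parameter $\varepsilon>0$ under a square root and lets it tend to zero, as in the standard proofs of the quadratic Gronwall inequality \cite{ouiang}, \cite[Lemme~A.5]{brezis}. The fourth, which is folklore, cuts the time interval at a zero of the error or at a crossing of the error and its bound. The last two are the most elementary, and Section~\ref{sec:discussion} compares our proof with them directly.

\noindent\textbf{Borrowed ideas and scope.}
The estimates themselves are not new. The square in our computation is Young's inequality with a time-dependent weight. Such weights are standard in functional error majorants \cite{matculevich}, and replacing a concave function by a well-chosen tangent is the principle of quasilinearization \cite{bellman}. The exchange of upper and lower constants under time reversal is also classical; it underlies the two-sided bounds for linear systems in \cite{coppel}. What we add is the observation that, with the lower certificate itself as the weight, the zeros of the error need no treatment at all. We are not aware of an earlier proof of this form.

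\noindent\textbf{Organization and contributions.}
The note contains
\begin{itemize}
    \item a proof of the \textit{lower bound} by a single differentiation of a $C^1$ function,
    \item the \textit{upper bound} as a consequence, with no further estimate,
    \item the versions for \textit{time-dependent coefficients and linear systems}.
\end{itemize}
Section~\ref{sec:problem} fixes the setting, Section~\ref{sec:bounds} contains the proofs, and Section~\ref{sec:discussion} discusses what has been saved. No proof relies on a result from the references.

\textbf{Notation.}
We write $\TT=[0,T]$, and $u\cdot v$ and $\|u\|$ for the Euclidean inner product and norm on $\RR^n$. An italic $e$ is the error, and an upright $\ee$ is Euler's number.

\section{Problem Description}\label{sec:problem}

Let $f:\TT\times\RR^n\to\RR^n$ be continuous, and let $D\subset\RR^n$ be any set. (In \cite{hab} the set $D$ is convex, but this plays no role in the two estimates.) We are given two curves $x,\hat x\in C^1(\TT;\RR^n)$ with values in $D$. The first solves
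\begin{equation}\label{eq:ode}
\dot x(t)=f(t,x(t)),\qquad t\in\TT,
\end{equation}
and the second is an arbitrary approximation, for instance the output of a trained PINN. Its error and residual are
\[
e(t):=x(t)-\hat x(t),
\qquad
\Res(t):=\dot{\hat x}(t)-f(t,\hat x(t)).
\]
We are also given a continuous function $\delta:\TT\to[0,\infty)$ with
\begin{equation}\label{eq:majorant}
\|\Res(t)\|\le\delta(t),\qquad t\in\TT.
\end{equation}
Each theorem below assumes one of the following two conditions, for all $t\in\TT$ and $u,v\in D$:
\begin{align}
\bigl(f(t,u)-f(t,v)\bigr)\cdot(u-v)&\ge\ell_D\|u-v\|^2,\label{eq:lower-osl}\\
\bigl(f(t,u)-f(t,v)\bigr)\cdot(u-v)&\le\mu_D\|u-v\|^2.\label{eq:upper-osl}
\end{align}
The real constants $\ell_D$ and $\mu_D$ may have either sign. Neither Lipschitz continuity of $f$ nor uniqueness for \eqref{eq:ode} is assumed.

\medskip
\noindent\textbf{Main Problem.}
Bound $\|e(t)\|$ from below and above in terms of $\|e(0)\|$, $\delta$ and these constants, by a computation that is valid whether or not $e$ vanishes.

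\section{A Posteriori Error Estimation: One Computation for Both Bounds}\label{sec:bounds}

We prove the lower bound first and deduce the remaining estimates from it.

\subsection{Nonlinear case: dividing by the certificate}

\begin{theorem}[Lower bound; {\cite[Theorem~1]{hab}}]\label{thm:lower}
In the setting of Section~\ref{sec:problem}, assume \eqref{eq:lower-osl}. Then
\begin{equation}\label{eq:lower}
\|e(t)\|\ge E(t):=\ee^{\ell_Dt}\|e(0)\|-\int_0^t\ee^{\ell_D(t-s)}\delta(s)\,ds,
\qquad t\in\TT.
\end{equation}
\end{theorem}

\begin{proof}
We have $\dot E=\ell_DE-\delta$. Since $\dot e=f(\cdot,x)-f(\cdot,\hat x)-\Res$, conditions \eqref{eq:majorant} and \eqref{eq:lower-osl} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:energy}
e\cdot\dot e\ge\ell_D\|e\|^2-\delta\|e\|.
\end{equation}
Fix $t$ with $E(t)>0$, as otherwise there is nothing to prove. Because $\ee^{-\ell_Ds}E(s)$ is nonincreasing, $E>0$ on $[0,t]$. On this interval the function $q:=\|e\|^2/E-E$ is $C^1$, with $q(0)=0$, and by \eqref{eq:energy}
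\begin{equation}\label{eq:square}
\dot q
=\frac{2\,e\cdot\dot e}{E}-\Bigl(\frac{\|e\|^2}{E^2}+1\Bigr)(\ell_DE-\delta)
\ \ge\ \ell_D\,q+\delta\Bigl(\frac{\|e\|}{E}-1\Bigr)^2.
\end{equation}
Thus $\ee^{-\ell_Ds}q(s)$ is nondecreasing, so $q(t)\ge0$, that is, $\|e(t)\|\ge E(t)$.
\end{proof}

\begin{remark}[Where does the quotient come from?]
One would like to differentiate $\|e\|-E=\sqrt{\|e\|^2}-E$. Replace the square root by its tangent line at the predicted value $E^2$. The result is
\[
\frac12\Bigl(\frac{\|e\|^2}{E}+E\Bigr)-E=\frac q2 .
\]
It has the same sign as $\|e\|-E$, but it is a polynomial in the components of $e$.
\end{remark}

\begin{remark}[Nothing is lost in the square]
Take $n=1$, $f(t,u)=\ell_Du$, $x=0$ and $\hat x=-E$, where $E$ solves $\dot E=\ell_DE-\delta$ with any $E(0)\ge0$. Then $\Res=\delta$ and $e=E$. Hence \eqref{eq:lower} is an equality for as long as its right-hand side is nonnegative.
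\end{remark}

\begin{theorem}[Upper bound; {\cite[Theorem~3]{hab}}]\label{thm:upper}
In the setting of Section~\ref{sec:problem}, assume \eqref{eq:upper-osl}. Then
\begin{equation}\label{eq:upper}
\|e(t)\|\le\ee^{\mu_Dt}\|e(0)\|+\int_0^t\ee^{\mu_D(t-s)}\delta(s)\,ds,
\qquad t\in\TT.
\end{equation}
\end{theorem}

\begin{proof}
Fix $t>0$. On $[0,t]$, the curve $s\mapsto x(t-s)$ solves the ODE with vector field $-f(t-s,u)$, which satisfies \eqref{eq:lower-osl} with constant $-\mu_D$. The approximation $s\mapsto\hat x(t-s)$ has residual $-\Res(t-s)$, of norm at most $\delta(t-s)$. Theorem~\ref{thm:lower}, applied to this pair at the final time, gives
\[
\|e(0)\|\ge\ee^{-\mu_Dt}\|e(t)\|-\int_0^t\ee^{-\mu_D(t-s)}\delta(t-s)\,ds .
\]
Substitute $s\mapsto t-s$ in the integral and multiply by $\ee^{\mu_Dt}$.
\end{proof}

The case $e(0)=0$ of hard-constrained PINNs is included in this argument.

\begin{remark}[Variable coefficients]\label{rem:variable}
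Let $\ell_D$ and $\mu_D$ be continuous functions of time, with primitives $\Lambda$ and $\mathcal M$ vanishing at $0$. Then \eqref{eq:lower-osl} and \eqref{eq:upper-osl} imply, respectively,
\begin{align}
\|e(t)\|&\ge\ee^{\Lambda(t)}\|e(0)\|-\int_0^t\ee^{\Lambda(t)-\Lambda(s)}\delta(s)\,ds,\label{eq:lower-var}\\
\|e(t)\|&\le\ee^{\mathcal M(t)}\|e(0)\|+\int_0^t\ee^{\mathcal M(t)-\mathcal M(s)}\delta(s)\,ds.\label{eq:upper-var}
\end{align}
Indeed, the right-hand side $E$ of \eqref{eq:lower-var} still solves $\dot E=\ell_DE-\delta$. So \eqref{eq:square} is unchanged, and the proof of Theorem~\ref{thm:lower} applies with $\ee^{-\Lambda(s)}$ in place of $\ee^{-\ell_Ds}$. After time reversal on $[0,t]$, the lower coefficient is $-\mu_D(t-s)$, with primitive $\mathcal M(t-s)-\mathcal M(t)$. Inserting this in \eqref{eq:lower-var} gives \eqref{eq:upper-var}.
\end{remark}

\subsection{Linear case: spectral constants}

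\begin{corollary}[Linear systems; {\cite[Theorem~5 and Corollary~1]{hab}}]
Let $f(t,u)=A(t)u+b(t)$ with $A$ and $b$ continuous. Then \eqref{eq:lower-var} and \eqref{eq:upper-var} hold with $\ell_D(t)$ and $\mu_D(t)$ the least and greatest eigenvalues of $S(t):=\frac12\bigl(A(t)+A(t)^\top\bigr)$.
\end{corollary}

\begin{proof}
These eigenvalues are continuous in $t$. For $z=u-v$ we have
\[
\bigl(f(t,u)-f(t,v)\bigr)\cdot z=z^\top S(t)z,
\]
which lies between $\ell_D(t)\|z\|^2$ and $\mu_D(t)\|z\|^2$. Apply Remark~\ref{rem:variable} with $D=\RR^n$.
\end{proof}

\section{Discussion and Conclusion}\label{sec:discussion}

The energy inequality \eqref{eq:energy} is common to our proof and the earlier ones. Dividing it formally by $\|e\|$ gives
\begin{equation}\label{eq:formal}
\frac{d}{dt}\|e\|\ge\ell_D\|e\|-\delta,
\end{equation}
and an integrating factor then gives \eqref{eq:lower}. This deduction cannot be complete as it stands, since it never uses the sign of $\delta$: with $\ell_D=0$, the functions $e\equiv0$ and $\delta\equiv-1$ satisfy \eqref{eq:energy} and violate \eqref{eq:lower}. Each earlier route therefore adds a step to the calculation.

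\begin{itemize}
\item \textit{Almost-everywhere differentiation} adds the fundamental theorem of calculus for absolutely continuous functions, and a check of \eqref{eq:formal} on the zero set of $e$. The check is implicit in \cite{hab}. It succeeds because $\delta\ge0$ and the derivative of $\|e\|$ at an interior zero is $0$ whenever it exists.
\item \textit{Dini derivatives} add a separate estimate at the zeros, and a comparison lemma for nonsmooth functions.
\item \textit{Regularization} adds a parameter. One estimates a family such as $(\ee^{-2\ell_Dt}\|e\|^2+\varepsilon)^{1/2}$ uniformly in $\varepsilon$ and then passes to the limit.
\item \textit{Cutting the interval} adds a stopping time that depends on the unknown error. One proves the bound before the first zero of $e$, extends it to that zero by continuity, and argues separately afterwards. The variant with a crossing time proceeds by contradiction.
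\end{itemize}

The computation \eqref{eq:square} needs none of these steps. Its denominator is an explicit function that is positive exactly when \eqref{eq:lower} asserts something, and all its derivatives exist at every point. What remains is the quotient rule, the nonnegativity of a square, and the monotonicity of a function with nonnegative derivative. The order of the two theorems matters here. The upper certificate vanishes at $t=0$ when $e(0)=0$, so it cannot serve directly as a denominator, but the upper bound follows from the lower one.

\subsection*{Limitations}

Regularization and cutting also give short proofs. The gain over them is the removal of an auxiliary construction rather than a large reduction in length. Our argument applies unchanged to $C^1$ curves in a real Hilbert space, but it uses the differentiability of the squared norm. For norms such as the maximum norm, which lie outside the two theorems of \cite{hab} considered here, Dini derivatives remain the natural tool.

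\end{document}
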